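# NON MONOTONE ALGORITHMS FOR GLOBAL MINIMIZATION: WHEN UPPER BOUNDS ON FUNCTION VALUES GIVE POLYNOMIAL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a random search that keeps an upper bound on function values fixed during $q$ successes and then resets it to the current value. Let $f$ have a Lipschitz gradient, grow quadratically away from its global minimizer, and differ from a smooth convex function by a bounded amount. Suppose that $f$ is banded in some unknown orthonormal basis or, more generally, that its Gibbs distributions satisfy a variance bound and a weak Poincaré inequality. For fixed structural constants, large dimension $n$, a loose initial bound and a large polynomial $q$, we prove that with high probability the search approaches the *global* minimum at a linear rate, over any prescribed polynomial horizon and at polynomial cost per digit. On a Rastrigin type function of this class, monotone Gaussian search needs $\exp(n^{\gamma})$ evaluations under every stepsize rule, from any start of polynomial height that has an oscillating coordinate of modulus at least one.

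**keywords:** Non Monotone, Global Optimization, Random Search, Complexity.

## 1. Introduction

We consider the problem of finding the *global* minimizer $x^*$ and the value $f^*=f(x^*)$ of a function $f\in C^1:\mathbb R^n\to\mathbb R$ that may have exponentially many local minimizers. A monotone search moves from $x$ to $x+d$ only if $f(x+d)\le f(x)$. Grippo, Lampariello and Lucidi [10] compare instead with the largest of several recent values. García-Palomares [8] uses an upper bound $\varphi\ge f(x)$ and accepts the move if

$$f(x+d)\le\varphi-\rho(\tau),\tag{1}$$

where $\tau$ is the stepsize and $\rho$ is a small forcing term. In his implementation [8, Remark 11], $\varphi$ stays constant during $q$ successes and is then reset to the current value. The choice $q=1$ is monotone.

One motive for such rules is the observation that they can pass over local minima [17], which has led to their use in global optimization [9]. Their theory, from [8] to the recent complexity bounds in [6], addresses stationary points. Closely related rules drive the great deluge heuristic [7], step counting hill climbing [5] and nested sampling [16]. Their idealization is pure adaptive search [19], which takes for granted a uniform sample from each sublevel set. Random walks supply such samples for convex sets [4], and for nonconvex sets assumed to satisfy isoperimetric and volume growth conditions [18]. The sublevel sets of a multimodal function can be disconnected, however, and a bound that never rises cannot reconnect them.

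This paper shows that in high dimension rule (1) nevertheless solves global problems. We assume a Lipschitz gradient, quadratic growth and a bounded distance from a smooth convex function. Only the logarithm of that distance affects the cost. There are three results.

1. Suppose that the Gibbs distributions $\propto e^{-f/T}$ satisfy a weak Poincaré inequality and a variance bound. Then the sublevel sets satisfy a weak Poincaré inequality too (Theorem 2). With a suitable initial bound and stepsize, and $q$ polynomial in $n$, the search finds the global minimum in polynomial time (Theorem 7).
2. Both conditions on the Gibbs distributions hold automatically if $f$ has bounded bandwidth in some orthonormal basis (Theorem 9). This covers every shifted and rotated Rastrigin function, and many non separable functions.
3. On one function of this class, monotone search with isotropic Gaussian steps needs $\exp(n^\gamma)$ evaluations, even from distant starting points of polynomial height and with stepsizes chosen in full knowledge of $f$ (Theorem 10).

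Weak Poincaré inequalities [14] are an established tool for simulated annealing [11, 20]. The work closest to ours is that of Ozgul et al. [13], who use them, in particular for block separable functions, to analyze global optimization by stochastic gradient descent with a decaying learning rate. Those methods follow a prescribed schedule and can cross any barrier. Rule (1) has no temperature and never leaves its current sublevel set. We know of no earlier polynomial bound for it on a comparable multimodal class.

Section 2 describes the algorithm and contains the proofs. Section 3 collects remarks on implementation and on the scope of the results.

Norms are Euclidean, $x^j$ is the $j$-th coordinate of $x$, and $z$ is a standard Gaussian vector in $\mathbb R^n$. We write $K_\psi=\{x:f(x)\le\psi\}$, $V(\psi)$ for its volume and $\nu_\psi$ for the uniform distribution on it. The Gibbs distribution $p_T$ has density proportional to $e^{-f/T}$. Distances between laws are in total variation.

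## 2. Non monotone random search

Table 1 combines test (1) and the update of $\varphi$ from [8] with Gaussian directions. Each pass through the outer loop is a *cycle*.

Table 1. **Non Monotone Random Search**

```
Input: x_0, φ_0, τ_0, q
FOR k = 0, 1, 2, ...
    x = x_k;  success = 0
    WHILE success < q
        d = τ_k z                            fresh Gaussian z
        IF f(x + d) ≤ φ_k − ρ(τ_k)           test (1)
            x = x + d;  success = success + 1
    x_{k+1} = x;  φ_{k+1} = f(x)             reset the bound
    τ_{k+1} = largest power of 2 not above ||x_{k+1} − x_k|| / n²
```

Our assumptions are the following, with $n\ge2$, $\kappa=L/\mu$ and $a\ge1$.

**A1:** $\nabla f$ is $L$-Lipschitz, and $0\le\rho(\tau)\le Ln\tau^2$.

**A2:** $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $\mu>0$.

**A3:** $\mathrm{Var}_{p_T}(f)\le anT^2$ for all $T>0$.

**A4:** For all $T>0$, $s\in(0,1)$ and Lipschitz $u:\mathbb R^n\to[0,1]$,
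$$\mathrm{Var}_{p_T}(u)\le s+\Big(\frac ns\Big)^a\,\frac TL\int\|\nabla u\|^2\,dp_T .$$

**A5:** There are a number $B$ and a convex function $h$ with $L$-Lipschitz gradient such that $f\le h\le f+B$.

Assumption **A3** is a bound on the specific heat. Assumption **A5** is used only in the first cycle.

The letters $c,C$ denote positive constants that depend only on $\kappa$ and $a$ and may change between occurrences. In Sections 2.1 and 2.2, $n$ exceeds a threshold that depends only on $\kappa$, $a$ and the exponents $b,A$ in the statement. After a translation and an affine change of function values we may assume $x^*=0$, $f^*=0$ and $L=1$. Then

$$\frac{\|x\|^2}{2\kappa}\le f(x)\le\frac{\|x\|^2}2,\qquad\|\nabla f(x)\|^2\le2f(x).\tag{2}$$

### 2.1 Sublevel sets

That $\nu_\psi$ resembles a Gibbs distribution in high dimension is the classical equivalence of ensembles. We need a version that also preserves the absence of bottlenecks, and we obtain it by moving points along rays from $x^*$.

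Call $x$ *regular* if $\|\nabla f(x)\|^2\ge\theta f(x)$, where $\theta=\theta(\kappa)>0$ is fixed in the next proof. Let $\mathcal R$ be the set of regular points.

**LEMMA 1** *Under **A1-A3**, for every $\psi>0$:*

*a)* $\nu_\psi(\mathcal R^c)\le e^{-cn}$;

*b)* $\nu_\psi\{f>(1-c/n)\psi\}\le1/8$;

*c)* $V(\varphi)/V(\psi)\le(\varphi/\psi)^{n/(2\sqrt\kappa)}$ *for* $0<\varphi\le\psi$.

**Proof:** Put $D(x)=x^T\nabla f(x)$, so that $\frac d{dt}f(e^tx)=D(e^tx)$. By (2), $D\le2\sqrt\kappa f$. Hence $f(e^tx)\le e^{2\sqrt\kappa t}f(x)$ for $t\ge0$, which gives c).

Integration by parts gives $\int D\,dp_T=nT$, and (2) gives $\int e^{f/2T}dp_T\le(2\kappa)^{n/2}$. With Jensen's inequality,
$$\frac{nT}{2\sqrt\kappa}\le\int f\,dp_T\le nT\log(2\kappa).$$
By continuity, $\psi=\int f\,dp_T$ for some $T$. Replacing $f$ by $f(\sqrt T\,\cdot)/T$ preserves (2), the Lipschitz constant, **A3**, **A4** and regularity. We may thus assume $T=1$ and $cn\le\psi\le Cn$. Write $p=p_1$, $\nu=\nu_\psi$ and
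$$G_r=\{x:\ |f(x)-\psi|\le r\sqrt n,\ \ |D(x)-n|\le r\sqrt n\}.$$

Let $|t|\le1/2$. The second derivative of $\log\int e^{t(f-\psi)}dp$ is the variance of $f$ at temperature $1/(1-t)$, which is at most $4an$. So $\int e^{t(f-\psi)}dp\le e^{2ant^2}$. Also $f((1+t)x)\le f(x)+tD(x)+\kappa t^2f(x)$, whence
$$\int e^{-t(D-n)-\kappa t^2f}\,dp\le e^{nt}(1+t)^{-n}\le e^{nt^2}.$$
Apply Markov's inequality with $t=\pm cr/\sqrt n$ to both bounds, the second on the set $\{f\le\psi+n\}$. We get

$$p(G_r^c)\le4e^{-cr^2}\qquad(0<r\le\sqrt n).\tag{3}$$

On a ball of radius $C\sqrt n$ about $0$, the function $D$ is $C\sqrt n$-Lipschitz. So there is $c_0=c_0(\kappa)\in(0,1)$ with the following property. If $1\le r\le c_0\sqrt n$, $x\in G_r$ and $|t|\le4r/\sqrt n$, then $|D(e^tx)-n|\le Cr\sqrt n$ and

$$\tfrac12n\le D(e^tx)\le\tfrac32n,\qquad|f(e^tx)-f(x)-nt|\le Cr^2.\tag{4}$$

These points $e^tx$ have $f\le Cn$ and $\|\nabla f\|\ge c\sqrt n$. We fix $\theta$ so that they are all regular. By (4) and a change of variables, for the same $r,t$ and every $H\ge0$,

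$$\int_{G_r}H(e^tx)\,dp(x)\le e^{Cr^2}\int H\,dp.\tag{5}$$

Let $S=\{\psi-1\le f\le\psi\}$. By (4), for $x\in G_r$ the arc $\{e^tx:|t|\le4r/\sqrt n\}$ crosses $S$ completely, during a $t$-interval of length at least $2/(3n)$. Choose a constant $r$ with $p(G_r)\ge1/2$, take $H=1_S$ and integrate (5) in $t$. This gives $p(S)\ge c/\sqrt n$. With $Z=\int e^{-f}$ we have $p(S)\le e^{1-\psi}V(\psi)/Z$ and $Z\ge e^{-\psi}V(\psi)$. Therefore

$$\frac{d\nu}{dp}\le C\sqrt n\,e^{f-\psi}\ \text{ on }K_\psi,\qquad p\le e\,\nu\ \text{ on }S.\tag{6}$$

Now take $r=c_0\sqrt n$. By (3) and (6), $\nu(G_r^c)\le e^{-cn}$, which gives a). By (4), multiplication by $e^{-1/(16n)}$ maps $G_r\cap K_\psi$ into $K_{\psi-1/32}$. Thus
$$V(\psi-1/32)\ge e^{-1/16}(1-e^{-cn})V(\psi)\ge\tfrac78V(\psi).$$
Since $\psi\le Cn$, b) follows. ■

**THEOREM 2 (SUBLEVEL SETS)** *Assume **A1-A4**. For every $b\ge1$ there is $b'=b'(\kappa,a,b)$ such that, for all $\psi>0$ and all $C^1$ functions $u:\mathbb R^n\to[0,1]$,*
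$$\psi\int_{\mathcal R}\|\nabla u\|^2d\nu_\psi\le n^{-b'}\quad\Longrightarrow\quad\min_{\bar u\in\mathbb R}\int|u-\bar u|\,d\nu_\psi\le n^{-b}.$$

**Proof:** The statement is invariant under the scaling in the previous proof, whose notation we keep. Let $\mathcal E=\int_{\mathcal R}\|\nabla u\|^2d\nu$, so that $\mathcal E\le n^{-b'}$. Let $r^2=C_1\log n$, with $C_1$ to be chosen. We extend $u$ along rays from the thin shell $S$ to the bulk of $p$.

For $x$ in the interior of $G_{3r}$ and $w\in[\psi-1,\psi]$, (4) provides a unique $t_w(x)$ with $|t_w|\le12r/\sqrt n$ such that $Q_w(x)=e^{t_w(x)}x$ has $f(Q_w(x))=w$. Implicit differentiation gives
$$\nabla t_w=-e^{t_w}\,\nabla f(Q_w)/D(Q_w),$$
whose norm is at most $C/\sqrt n$. Hence the Jacobian matrix $e^{t_w}(I+x\nabla t_w^T)$ of $Q_w$ has norm at most $C$. Define
$$U(x)=\int_{\psi-1}^{\psi}u(Q_w(x))\,dw .$$
Since $dw\le\frac32n\,dt$ along the ray,
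$$\|\nabla U(x)\|^2\le Cn\int_{|t|\le12r/\sqrt n}\big(1_{S\cap\mathcal R}\|\nabla u\|^2\big)(e^tx)\,dt .$$
By (5) and (6), $\int_{G_{2r}}\|\nabla U\|^2dp\le ne^{Cr^2}\mathcal E$.

Let $\chi$ be the function $2-\max(|f-\psi|,|D-n|)/(r\sqrt n)$, truncated to $[0,1]$. It equals $1$ on $G_r$, vanishes outside $G_{2r}$, and has $\|\nabla\chi\|\le C$ almost everywhere. Apply **A4** to $\chi U$ and use (3):

$$\mathrm{Var}_p(\chi U)\le s+(n/s)^a\big(Ce^{-cr^2}+2ne^{Cr^2}\mathcal E\big).\tag{7}$$

It remains to compare $U$ with $u$. Let $G'=G_r\cap\{\psi-r^2\le f\le\psi\}$. By (3) and (6), $\nu(G')\ge1-C\sqrt n\,e^{-cr^2}$. For $x\in G'$ we have $|t_w(x)|\le2r^2/n$, and the segment from $x$ to $Q_w(x)$ lies in $K_\psi\cap\mathcal R$. Thus
$$|u(x)-U(x)|\le C\sqrt n\int_{|t|\le2r^2/n}\big(1_{K_\psi\cap\mathcal R}\|\nabla u\|\big)(e^tx)\,dt .$$
These dilations change volumes by a factor at most $e^{2r^2}$, so $\int_{G'}|u-U|\,d\nu\le e^{Cr^2}\sqrt{\mathcal E}$. With $\bar u=\int\chi U\,dp$, (6) yields
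$$\int|u-\bar u|\,d\nu\le C\sqrt n\,e^{-cr^2}+e^{Cr^2}\sqrt{\mathcal E}+\big(C\sqrt n\,\mathrm{Var}_p(\chi U)\big)^{1/2}.$$
Take $s=n^{-2b-1}$, then $C_1$ large, and finally $b'$ large. As $e^{Cr^2}=n^{CC_1}$, these choices make (7) at most $3s$ and each of the three terms at most $n^{-b}/3$. ■

### 2.2 Convergence to the global minimum

We first look at a single trial. We use freely that $\Pr(\|z\|>2\sqrt n)\le e^{-cn}$.

**LEMMA 3** *Let $F\ge0$ have a $1$-Lipschitz gradient. Let $0<\tau\le2n^{-3/2}\sqrt\psi$ and $F(x)\le\psi+n\tau^2$.*

*a) If $F(x)\le\psi/2$, then $F(x+\tau z)\le\psi$ whenever $\|z\|\le2\sqrt n$.*

*b) If $\|\nabla F(x)\|\ge c\sqrt\psi$, then $\Pr(F(x+\tau z)\le\psi)\ge1/3$. If also $\|y-x\|\le2\tau\sqrt n$, then the law of $F(y+\tau z)$, restricted to the event $\|z\|\le2\sqrt n$, has density at most $\tau^{-2}$.*

**Proof:** Part a) holds because $\sqrt{2F}$ is $1$-Lipschitz. For b), let $\zeta$ be the component of $z$ along $\nabla F(x)$. If $\|z\|\le2\sqrt n$, then
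$$F(x+\tau z)\le\psi+3n\tau^2+\tau\|\nabla F(x)\|\zeta,$$
which is at most $\psi$ when $\zeta\le-Cn^{-1/2}$. On the ball of radius $2\tau\sqrt n$ about $y$, the slope of $F$ in the direction of $\nabla F(x)$ is at least $c\sqrt\psi-4\tau\sqrt n\ge\tau$. Conditioning on the components of $z$ other than $\zeta$ gives the density bound. ■

Fix a level $\psi$ and a stepsize with $n^{-3}\le\tau/\sqrt\psi\le2n^{-3/2}$. Let $\ell(x)=\Pr(x+\tau z\in K_\psi)$, and let $P(x,\cdot)$ be the law of $x+\tau z$ conditioned on $K_\psi$. The accepted points of a cycle form a Markov chain with kernel $P$, a Gaussian version of the speedy walk of [12]. It is reversible with respect to the probability measure $\hat\nu\propto\ell\,\nu_\psi$. Lemma 3 gives $\ell\ge1/3$ on $K_\psi\cap\mathcal R$. With Lemma 1a,

$$\hat\nu\le4\nu_\psi\ \text{ everywhere},\qquad\nu_\psi\le3\hat\nu\ \text{ on }\mathcal R.\tag{8}$$

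**LEMMA 4** *Assume **A1-A4**. For every $b\ge1$ there is $A_1=A_1(\kappa,a,b)$ such that, for all $m\ge n^{A_1}$ and all measurable $u:K_\psi\to[0,1]$,*
$$\int\Big|P^mu-\int u\,d\hat\nu\Big|\,d\hat\nu\le n^{-b}.$$

**Proof:** For bounded $v$ the function $Pv$ is smooth on $\mathbb R^n$, and
$$\nabla Pv(x)=\tau^{-2}\int\big(v(y)-Pv(x)\big)(y-x)\,P(x,dy).$$
Under $P(x,\cdot)$, the component of $y-x$ along any unit vector has second moment at most $\tau^2/\ell(x)$. Cauchy-Schwarz and stationarity give

$$\|\nabla Pv(x)\|^2\le\frac{\mathrm{Var}_{P(x,\cdot)}(v)}{\tau^2\ell(x)},\qquad\int\mathrm{Var}_{P(x,\cdot)}(v)\,d\hat\nu(x)=\mathrm{Var}_{\hat\nu}(v)-\mathrm{Var}_{\hat\nu}(Pv).\tag{9}$$

For $v=u,Pu,\dots,P^{m-1}u$ the last differences add up to at most $1$. By (8), some $1\le j\le m$ therefore satisfies $\psi\int_{\mathcal R}\|\nabla P^ju\|^2d\nu_\psi\le9n^6/m$. For $A_1$ large, Theorem 2 and (8) put $P^ju$ within $n^{-b}/2$ of a constant in $L^1(\hat\nu)$, hence within $n^{-b}$ of its mean. Further applications of $P$ do not increase this distance. ■

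Call $\tau$ *admissible* for $\varphi$ if $n^{-3}\le\tau/\sqrt\varphi\le n^{-3/2}$. If $\tau_k$ is admissible for $\varphi_k$, then cycle $k$ runs at the level $\psi_k=\varphi_k-\rho(\tau_k)\ge(1-n^{-2})\varphi_k$, and Lemmas 3 and 4 apply to it. Call cycle $k$ *normal* if it uses at most $4q$ evaluations and $\tau_{k+1}$ is admissible for $\varphi_{k+1}$. Since $\|x_{k+1}-x_k\|\le2\sqrt{2\kappa\varphi_k}$, the latter holds as soon as

$$f(x_{k+1})\ge\psi_k/2\qquad\text{and}\qquad\|x_{k+1}-x_k\|\ge\tfrac12n^{-2/3}\sqrt{\psi_k}.\tag{10}$$

In the next two lemmas **A1-A5** hold, $b\ge1$ is given, and $q=\lceil n^A\rceil$ with $A$ fixed and large enough in terms of $\kappa,a,b$.

**LEMMA 5** *Let $\varphi_0\ge\max(2f(x_0),q^2B)$ be positive, and let $\tau_0$ be admissible for $\varphi_0$. Then cycle $0$ is normal with probability at least $1-n^{-b}$. The law of $x_1$ is within $n^{-b}$ of a probability law bounded by $4\nu_{\psi_0}$.*

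**Proof:** Write $\psi=\psi_0$. The set $K'=\{h\le\psi\}$ is convex and contains $x_0$. By convexity and $h(0)\le B$,
$$(1-B/\psi)K_\psi\subset K'\subset K_\psi .$$
If $x\in K'$ and $h(x)\ge\psi/2$, then $\|\nabla h(x)\|\ge(h(x)-h(0))/\|x\|\ge c\sqrt\psi$. So Lemma 3 applies to $F=h$ at every point of $K'$.

Run the cycle with $h$ in place of $f$ in the test. Each trial succeeds with conditional probability at least $1/3$, so this run ends within $4q$ trials except with probability $e^{-cq}$. The two tests differ only when the trial point has $\psi<h\le\psi+B$. By Lemma 3 this has probability at most $B\tau_0^{-2}+e^{-cn}\le n^6q^{-2}+e^{-cn}$ per trial. The two runs thus coincide except with probability at most $5n^6/q$.

Let $P'$ and $\hat\nu'$ be the kernel and stationary law for $K'$. The law $\hat\nu'$ is within a factor $3$ of the uniform law on $K'$, so the inclusions above give $\hat\nu'\le4\nu_\psi$. The Payne-Weinberger inequality [1] states that, under the uniform law on a convex body of diameter $\delta$, $\mathrm{Var}(v)\le(\delta/\pi)^2E\|\nabla v\|^2$. With (9) it gives
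$$\mathrm{Var}_{\hat\nu'}(P'v)\le Cn^6\big(\mathrm{Var}_{\hat\nu'}(v)-\mathrm{Var}_{\hat\nu'}(P'v)\big).$$
Variances therefore contract by a factor $1-cn^{-6}$ per step. The density of $P'(x_0,\cdot)$ with respect to $\hat\nu'$ is at most $e^{Cn\log n}$. So for $q\ge n^8$ the law of the last point is within $e^{-n}$ of $\hat\nu'$.

Under $\hat\nu'$, (10) fails with probability at most $e^{-cn}$. This follows from Lemma 1c and the fact that $K_\psi$ contains a ball of radius $\sqrt{2\psi}$. ■

Later cycles start on a level surface. The first accepted step spreads the starting law enough for Lemma 4 to apply.

**LEMMA 6** *Let the law of $x_k$ be bounded by $4\nu_{\psi'}$ for some $\psi'>0$. Let $\tau_k$ be a random power of $2$ that is admissible for $\varphi_k=f(x_k)$ and may depend on $x_k$. Then cycle $k$ is normal with probability at least $1-n^{-b}$. Moreover, the law of $(\varphi_k,\tau_k,x_{k+1})$ is within $n^{-b}$ of the law obtained by drawing $x_{k+1}$, given $(\varphi_k,\tau_k)$, from the corresponding $\hat\nu$.*

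**Proof:** Let $y$ be the first accepted point. Let $\Omega$ be the event that $x_k$ is regular and $\|y-x_k\|\le2\tau_k\sqrt n$. By Lemmas 1a and 3, $\Pr(\Omega^c)\le e^{-cn}$.

On $\Omega\cap\{\tau_k=\tau\}$, the joint density of $(x_k,y)$ is at most $12/V(\psi')$ times the density of $\tau z$ at $x_k-y$. Fix $y$ and integrate over $x_k$. By Lemma 3b, the joint density of $(\varphi_k,y)$ on this event is at most
$$\frac{12}{\tau^2V(\psi')}\le\frac{12n^6}{\varphi\,V(\psi')}.$$
It vanishes unless $\varphi\le\psi'$, $\tau$ is admissible for $\varphi$, and $y\in K_{\varphi-\rho(\tau)}$. Thus on $\Omega$ the law of $(\varphi_k,\tau_k,y)$ is bounded by $M(d\varphi,d\tau)\,\nu_{\varphi-\rho(\tau)}(dy)$ for a measure $M$ on admissible pairs. At most $C\log n$ powers of $2$ are admissible for each $\varphi$, so by Lemma 1c the mass of $M$ is at most
$$Cn^6\log n\int_0^{\psi'}\frac{V(\varphi)}{V(\psi')}\,\frac{d\varphi}\varphi\le n^6 .$$

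Add to $\Omega$ the requirement that $y$ be regular, at a cost $n^6e^{-cn}$. By (8) we may then replace $\nu_{\varphi-\rho(\tau)}$ by $3\hat\nu$. On $\Omega$, the rest of the cycle is therefore dominated by a mixture of *stationary* chains of total mass at most $3n^6$. Let $\alpha=n^{-b-7}$, and take $A$ so large that Lemma 4 holds with error $\alpha$ for $m=q-1$.

*The law of $x_{k+1}$.* For measurable $u(\varphi,\tau,x)\in[0,1]$,
$$\Big|E\Big[u(\varphi_k,\tau_k,x_{k+1})-\int u(\varphi_k,\tau_k,\cdot)\,d\hat\nu\Big]\Big|\le3n^6\alpha+e^{-cn}.$$
This is the second assertion.

*The cost.* A stationary chain meets $\mathcal R^c$ within $q$ steps with probability at most $4qe^{-cn}$. At regular points every trial succeeds with probability at least $1/3$. So more than $4q$ trials are needed with probability at most $e^{-cn}$.

*The new stepsize.* Let $y,x'$ be the two ends of a stationary chain of $q-1$ steps at level $\psi$. By Lemma 1c, $\Pr(f(x')<\psi/2)\le e^{-cn}$. Put $\sigma=n^{-2/3}\sqrt\psi$. The function $e^{-\|x'-y\|^2/2\sigma^2}$ is a Gaussian average over $\omega$ of
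$$\cos(\omega^Tx')\cos(\omega^Ty)+\sin(\omega^Tx')\sin(\omega^Ty).$$
By Lemma 4 its expectation is within $4\alpha$ of the value for independent $x',y$. That value is at most $4(2\pi\sigma^2)^{n/2}/V(\psi)\le e^{-n}$, because $V(\psi)\ge(8\psi/n)^{n/2}$. Hence $\Pr(\|x'-y\|\le\sigma)\le C\alpha$. On $\Omega$ we have $\|y-x_k\|\le\sigma/2$, so (10) fails with probability at most $Cn^6\alpha$. ■

We state the main result without normalization.

**THEOREM 7 (GLOBAL LINEAR RATE)** *Assume **A1-A5**. There is $c=c(\kappa,a)>0$, and for every $b\ge1$ there is $A_0=A_0(\kappa,a,b)$, with the following property. Let $A\ge A_0$, $n\ge n_0(\kappa,a,b,A)$ and $q=\lceil n^A\rceil$. Let $x_0$ be any point, and suppose that $\Delta=\varphi_0-f^*>0$ and $\tau_0$ satisfy*
$$\Delta\ge\max\{2(f(x_0)-f^*),\ q^2B\},\qquad n^{-3}\le\tau_0\sqrt{L/\Delta}\le n^{-3/2}.$$
*Then with probability at least $1-n^{-b}$, for all $1\le k\le n^b$, the first $k$ cycles use at most $4kq$ evaluations and*
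$$f(x_k)-f^*\le2\Delta\,e^{-ck/n}.$$
*In particular, an accuracy $\epsilon\le\Delta$ is reached within $O(n^{A+1}\log(2\Delta/\epsilon))$ evaluations, provided $\log(2\Delta/\epsilon)\le\frac c2n^{b-1}$.*

**Proof:** Use Lemmas 5 and 6 with $2b+1$ in place of $b$, and let $\mathcal H_k=(\varphi_j,\tau_j)_{j\le k}$. We construct a corrected run in which every $\tau_k$ is admissible and the law of $x_{k+1}$ given $\mathcal H_k$ is bounded by $4\nu_{\psi_k}$.

For $k=0$ apply Lemma 5. For $k\ge1$ apply Lemma 6 conditionally on $\mathcal H_{k-1}$, together with (8). In both cases a maximal coupling given $\mathcal H_k$ changes $x_{k+1}$ with probability at most $n^{-2b-1}$ and gives it the required conditional law. If $\tau_{k+1}$ is not admissible, replace it by an admissible power of $2$. Except with probability $2n^{-b-1}$, the first $\lfloor n^b\rfloor$ cycles are normal and need no correction.

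In the corrected run, Lemma 1b gives
$$\Pr\big(\varphi_{k+1}\le(1-c/n)\varphi_k\mid\mathcal H_k\big)\ge1/2 .$$
By Azuma's inequality, except with probability $e^{-cn}$, for every $k\ge n$ at least $k/4$ of the first $k$ cycles achieve this reduction. This proves the rate for $k\ge n$, with a smaller $c\le\log2$. For $k<n$ it follows from $\varphi_k\le\varphi_0$. ■

### 2.3 Banded functions

Call $f$ *banded of width $w$* if, in some orthonormal basis, the variables split into blocks $y_1,\dots,y_N$ of size at most $w$ and $f$ is a sum of functions of consecutive pairs $(y_i,y_{i+1})$. For $f\in C^2$ this means that the Hessian is block tridiagonal. The algorithm does not need to know the basis. In this section constants depend only on $\kappa$ and $w$.

Let $y_I$ be $y$ with the blocks outside $I$ set to zero. Put $f_i=f(y_{\{i\}})$ and $f_{i,i+1}=f(y_{\{i,i+1\}})-f_i-f_{i+1}$. With our normalization, **A1** gives

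$$f=\sum_if_i+\sum_if_{i,i+1},\qquad0\le f_i\le\tfrac12\|y_i\|^2,\qquad|f_{i,i+1}|\le\|y_i\|\,\|y_{i+1}\|.\tag{11}$$

The next lemma turns the global growth condition into a local one. Its proof follows Ruelle's superstability method [15].

**LEMMA 8** *Let $f$ be banded and satisfy **A1-A2**. For every interval $I$ of blocks and every $t\ge C|I|$, we have $p_1(\|y_I\|^2\ge t)\le2e^{-ct}$.*

**Proof:** Let $I_k$ be $I$ enlarged by $k$ blocks on each side, within $\{1,\dots,N\}$. Let $S_k=\|y_{I_k}\|^2$ and $\delta=(16\kappa)^{-2}$. If $S_0\ge t$, the first $k\ge0$ with $S_{k+1}\le(1+\delta)S_k$ also has $S_k\ge(1+\delta)^kt$. Let $E_k$ be the event that both inequalities hold.

Condition on the blocks outside $I_k$, which determine $R^2=S_{k+1}-S_k$. The conditional density of $v=y_{I_k}$ is proportional to $e^{-f(v)-J(v)}$, where $|J(v)|\le2R\|v\|$ by (11). Its normalizing constant is at least
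$$\int e^{-\|v\|^2/2-2R\|v\|}dv\ge e^{-2R^2}\int e^{-\|v\|^2}dv\ge e^{-2R^2}.$$
On $E_k$ we have $R^2\le\delta\|v\|^2$, so there the density is at most
$$\exp\Big(-\big(\tfrac1{2\kappa}-2\sqrt\delta-2\delta\big)\|v\|^2\Big)\le e^{-\|v\|^2/4\kappa}.$$
Hence $p_1(E_k)\le e^{-(1+k\delta)t/8\kappa}\,(8\pi\kappa)^{w(|I|+2k)/2}$. For $t\ge C|I|$ this is at most $e^{-ct-k}$. Sum over $k$. ■

**THEOREM 9 (BANDED FUNCTIONS)** *A function that is banded of width $w$ and satisfies **A1-A2** also satisfies **A3-A4**, with $a=a(\kappa,w)$. If it satisfies **A5** as well, Theorem 7 applies to it.*

**Proof:** The function $f(\sqrt T\,\cdot)/T$ has the same $\kappa$ and $w$, so it suffices to treat $T=1$. Let $y,y'$ be independent with law $p_1$.

*Proof of **A4**.* We change one block at a time, as in the cut-width argument of [3]. By Lemma 8, with $R^2=C\log(n/s)$, the box $\Lambda=\{y:\|y_i\|\le R\text{ for all }i\}$ has probability at least $1-s$. Put
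$$v_i(t)=(y'_1,\dots,y'_{i-1},\ (1-t)y_i+ty'_i,\ y_{i+1},\dots,y_N).$$
These segments join $y$ to $y'$, so
$$\mathrm{Var}(u)=\tfrac12E\big(u(y)-u(y')\big)^2\le s+2NR^2\sum_i\int_0^1E\big[\|\nabla_iu(v_i(t))\|^2;\ y,y'\in\Lambda\big]dt,$$
where $\nabla_i$ is the gradient in block $i$.

Let $\bar v=(y_1,\dots,y_{i-1},\xi,y'_{i+1},\dots,y'_N)$, with $\xi=y_i$ if $t\ge1/2$ and $\xi=y_i'$ otherwise. The linear map $(y,y')\mapsto(v_i(t),\bar v)$ has determinant at least $2^{-w}$ in modulus. In $f(y)+f(y')-f(v_i(t))-f(\bar v)$ all the terms of (11) cancel, except those involving block $i$. This difference is thus at most $CR^2$ in modulus on $\Lambda\times\Lambda$. Changing variables,
$$\mathrm{Var}(u)\le s+2^{w+1}nR^2e^{CR^2}\int\|\nabla u\|^2dp_1 .$$
The coefficient is at most $(n/s)^a$ for a suitable $a$.

*Proof of **A3**.* Write $f=\sum H_i$ with $H_i=f_i+f_{i,i+1}$ and $f_{N,N+1}=0$. By (11) and Lemma 8, the $H_i$ have uniformly bounded fourth moments. It suffices to show that $|\mathrm{Cov}(H_i,H_j)|\le Ce^{-cd}$ when $d=j-i-1\ge1$. We use an exchange of two copies, in the spirit of [2]. We have $2\,\mathrm{Cov}(H_i,H_j)=EX$, where
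$$X=\big(H_i(y)-H_i(y')\big)\big(H_j(y)-H_j(y')\big).$$

Now let $R$ be a large constant. Call $l\in\{i+1,\dots,j-1\}$ *good* if $y_l,y_{l+1},y'_l,y'_{l+1}$ all have norm at most $R$. By Lemma 8 with $I=\{i+1,\dots,j\}$, at least $d/2$ indices are good, except with probability $Ce^{-cd}$. Given $y,y'$, mark each good $l$ independently with probability
$$\exp\big(f_{l,l+1}(y)+f_{l,l+1}(y')-2R^2\big)\in[e^{-4R^2},1].$$

On the event that $l$ is the first marked index, this factor cancels the interaction between blocks $l$ and $l+1$ in the joint density. Exchanging $y$ and $y'$ on all blocks beyond $l$ therefore preserves the density on that event, and it changes the sign of $X$. These events contribute zero to $EX$. The event that no index is marked has probability at most $Ce^{-cd}$, and Cauchy-Schwarz finishes the proof. ■

An example is $\frac12x^THx+\sum_ig_i(x^i,\dots,x^{i+w})$. Here $H$ is banded, with eigenvalues between fixed positive constants. The $g_i$ are any bounded nonnegative functions that vanish at $0$ and have uniformly Lipschitz gradients. In particular, Theorem 7 applies to

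$$f(x)=\|x\|^2+10\sum_{j=1}^m(1-\cos2\pi x^j),\qquad m\le n,\tag{12}$$

with $L=400$, $\mu=2$, $w=1$ and $B=20m$, and to all its shifts and rotations. The case $m=n$ is the Rastrigin function.

### 2.4 The monotone counterpart

A *monotone Gaussian search* works as follows. Before each trial it chooses $\tau>0$ and $\varphi\le f(x)$, using the past and $f$ in any way. It then draws $z$, and moves to $x+\tau z$ exactly when $f(x+\tau z)\le\varphi$. This includes test (1) with $\varphi=f(x)$, under any forcing term and any stepsize rule.

**THEOREM 10 (MONOTONE SEARCH)** *There is an absolute constant $\gamma>0$ with the following property. Let $f$ be (12) with $m=\lfloor n^{1/8}\rfloor$. Fix $b\ge1$, and let $f(x_0)\le n^b$ and $\max_{j\le m}|x_0^j|\ge1$. With probability $1-o(1)$ as $n\to\infty$, uniformly over such $x_0$ and over all monotone Gaussian searches, the iterates satisfy $f(x)>1/2$ during the first $\exp(n^\gamma)$ trials.*

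**Proof:** The first $m$ coordinates follow a noisy gradient descent. We show that small noise leaves a coordinate trapped outside the central well, while large noise throws some coordinate out of that well.

Let $g(y)=y^2+10(1-\cos2\pi y)$ and $\lambda=3n^{\gamma/2}$, with $\gamma<1/100$ to be fixed. In this proof $c$ is absolute and $C$ may depend on $b$. Only the first $\exp(n^\gamma)$ trials are considered.

*Step 1: one trial.* Let $\Gamma=\|\nabla f(x)\|$, $u=\nabla f(x)/\Gamma$ and $\alpha=\tau/\Gamma$. Choose a subspace $X$ of dimension $m+1$ that contains $x$ and the first $m$ axes, and hence $u$. Write $z=\zeta u+z'+z''$, where $z'\in X$ is orthogonal to $u$ and $z''\perp X$. The three parts are independent. If $\zeta^2\le m$ and $\|z'\|^2\le2m$, then

$$\big|f(x+\tau z)-f(x)-\tau\Gamma\zeta-\tau^2\|z''\|^2\big|\le600m\tau^2.\tag{13}$$

Call the trial *typical* if $|\zeta|\le\lambda$, $\|z'\|^2\le2m$ and $\|z''\|^2\ge n/2$. With probability $1-o(1)$ all trials are typical, and we stop the search after the first one that is not. If $\Gamma=0$, take any unit $u\in X$. Then (13) shows that typical trials are rejected, so we may ignore this case.

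Put
$$\zeta_0=\frac{\varphi-f(x)-\tau^2\|z''\|^2-600m\tau^2}{\tau\Gamma}.$$
A trial with $\|z''\|^2\ge n/2$ and $\zeta_0\ge-\lambda-1$ is called *sure* if $\zeta\le\zeta_0$, and *doubtful* if $\zeta_0<\zeta\le\zeta_0+1200\alpha m$. Given the past, these events are independent of $z'$. Both imply $\alpha\le3\lambda/n$, because $\zeta_0\le-\alpha n/2$.

By (13), a typical sure trial is accepted. A typical accepted trial has
$$-\lambda\le\zeta\le\zeta_0+1200\alpha m\le-\alpha n/4,$$
so $\alpha m=o(1)$ and the trial is sure or doubtful. It changes each coordinate $j\le m$ by

$$-\beta\,g'(x^j)+\tau z'^{\,j},\qquad0<\beta=-\alpha\zeta\le\lambda\alpha=o(1).\tag{14}$$

Let $x_+$ be the next iterate. Conditionally on the past,

$$\Pr(\text{doubtful})\le C\alpha m\lambda\Pr(\text{sure}),\qquad E[f(x)-f(x_+)]\ge\frac{c\,\tau\Gamma}{\lambda}\Pr(\text{sure}).\tag{15}$$

Indeed, for $-\lambda-1\le\zeta_0\le0$, the Gaussian density within $1/\lambda$ of $\zeta_0$ is at most $C\lambda\Pr(\zeta\le\zeta_0)$. Also, $[\zeta_0-1,\zeta_0-1/\lambda]$ carries a fixed fraction of $\Pr(\zeta\le\zeta_0)$. For $\zeta$ in that interval and $\|z'\|^2\le2m$, (13) gives a decrease of at least $\tau\Gamma/\lambda$.

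*Step 2: a trap.* We have $g'\le-35$ on $[0.6,0.9]$, and $|g'(y)|\le2|y|+63$ everywhere. Let a coordinate $y$ start at $y_0\ge0.79$ and follow (14). Suppose that its noise terms $\tau z'^{\,j}$ are at most $0.002$ in modulus, both singly and when summed over any run of consecutive steps taken from $[0.6,0.9]$. Then at all times

$$y\ge\min\Big(0.84,\ y_0+35\sum\beta\Big)-0.002,\tag{16}$$

where the sum is over the steps made so far. To see this, note that a step from $y\ge0.85$ ends above $0.84$. Add up (14) after the last such step, or from the start if there is none. By induction all the steps added are taken from $[0.6,0.9]$. The symmetric statement holds for negative $y$.

*Step 3: there are few epochs.* Call a trial *hot* if $f(x)\ge5000m$, and *cold* otherwise. The hot trials come first. Since $g'^2\ge2g-5000$, they have $\Gamma^2\ge f(x)$, that is, $\tau\Gamma/f(x)\ge\alpha$. The sum of $(f(x)-f(x_+))/f(x)$ over hot trials is at most $1+b\log n$. By (15), the expected sum of $\alpha$ over hot trials that are sure or doubtful is at most $C\lambda\log n$. The expected number of hot doubtful trials is at most $Cm\lambda^2\log n$.

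Divide the hot trials into *epochs*, each ending as soon as its $\sum\beta$ reaches $0.001$. The last epoch may be incomplete. By Markov's inequality, with probability $1-o(1)$:

- there are at most $\lambda^3$ epochs;
- there are at most $m\lambda^3$ hot doubtful trials;
- the sum of $\tau^2=\alpha^2\Gamma^2$ over hot trials that are sure or doubtful is at most $n^b$.

The last bound uses $\Gamma^2\le800n^b$ and $\alpha\le3\lambda/n$.

*Step 4: one epoch.* Suppose that an epoch starts with $|x^j|\ge0.8$ for some $j\le m$. We claim that it ends with the same property, perhaps for another $j$, and with $0.79$ in place of $0.8$ if it is incomplete. The claim holds outside the exceptional events of Steps 1 and 3 and an event of conditional probability at most $Cn^{-c}$.

Let $v$ be the sum of $\tau^2$ over the sure trials of the epoch. Let $N^j$ be the running sum of the noise terms in (14).

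We first dispose of the doubtful trials. Fix a power of two $\sigma\in[1/n,n^b]$, and consider the first $\lceil\sqrt n\rceil$ trials of the epoch that are sure or doubtful and have $\tau\ge\sigma$. By (15), the probability that one of them is doubtful is at most $Cm\lambda^2/\sqrt n$. Exclude these $O(\log n)$ events. Every doubtful trial then has $\tau\le2/n+2n^{-1/4}\sqrt v$. Together they contribute to any $N^j$ at most
$$m\lambda^3\sqrt{2m}\,\big(2/n+2n^{-1/4}\sqrt v\big)=o(1)\,(1+\sqrt v).$$

Let $v_0=200/\log m$. For the coordinate $j$ given at the start, the sure trials contribute a martingale with conditionally Gaussian increments of variance at most $\tau^2$. While their $\sum\tau^2\le v_0$, this martingale stays within $0.0005$ of zero, except with probability $2e^{-c/v_0}\le Cn^{-c}$. So if $v\le v_0$, the claim follows from (16).

To treat $v>v_0$, attach to each sure trial an independent standard Gaussian number $\tilde\zeta$. The first $m$ coordinates of $z'+\tilde\zeta u$ are independent standard Gaussians. After filling in Brownian bridges, we can therefore write the sure part of $N^j$ as
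$$W^j\Big(\sum\tau^2\Big)-M^j,\qquad M^j=\sum\tau\tilde\zeta u^j,$$
where $W^1,\dots,W^m$ are independent Brownian motions, independent of the past of the epoch.

Fix $t=2^iv_0\le n^b$ with $i\ge0$, and put $r=2+\sqrt t$. Let $s_j=\pm1$ be the sign of $x^j$ at the start of the epoch. By the Cameron-Martin formula and symmetry, the event
$$\big|s_jW^j(t')-4r\min(t'/t,1)\big|\le r\quad\text{for all }t'\le2t$$
has probability at least
$$e^{-8r^2/t}\,\Pr\Big(\sup_{[0,2t]}|W^j|\le\sqrt t\Big)\ge ce^{-64/t}\ge cm^{-0.32}.$$
It therefore occurs for at least $\sqrt m$ indices $j$, except with probability $e^{-\sqrt m}$.

Stop the $M^j$ before $\sum\tau^2$ exceeds $2t$. Since $\|u\|=1$, Doob's inequality gives $\sum_jE\sup|M^j|^2\le8t$. So fewer than $\sqrt m$ indices have $\sup|M^j|>\sqrt t$, except with probability $8/\sqrt m$. Exclude these events for all $O(\log n)$ values of $t$.

If $v>v_0$, choose $t$ with $t\le v\le2t$. Some $j$ then has $|N^j|\le7r$ throughout the epoch and $s_jN^j\ge r$ at its end. Let $y_0$ be the initial value of this coordinate, and let $\Theta$ be the largest modulus of its accumulated drift in (14). Since $\sum\beta\le0.002$,
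$$\Theta\le0.002\big(2(|y_0|+7r+\Theta)+63\big).$$
Hence $\Theta\le0.005|y_0|+0.03r+0.13$, and at the end $|x^j|\ge|y_0|+r-\Theta\ge1$. The claim is proved.

Fix $\gamma$ so small that $\lambda^3n^{-c}\to0$, and take a union bound over the first $\lambda^3$ epochs. With probability $1-o(1)$, the cold trials, if there are any, start with $|x^j|\ge0.79$ for some $j\le m$.

*Step 5: the cold trials.* Fix this $j$. Now $\Gamma\le C\sqrt m$, so each single noise term is $o(1)$. By (15),
$$E\sum_{\text{cold, sure}}\tau^2\le\frac{3\lambda}n\,E\sum_{\text{cold, sure}}\tau\Gamma\le\frac{Cm\lambda^2}n .$$
Consider only the trials with $\Gamma\ge1$. They include all those made with $|x^j|\in[0.6,0.9]$. By Doob's inequality, the partial sums of the noise of the sure ones are uniformly $o(1)$ in probability. For the doubtful ones, (15) and $\alpha\le\tau$ give
$$E\sum\tau\sqrt{2m}\le Cm^{5/2}\lambda^3/n=o(1).$$
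So with probability $1-o(1)$, (16) applies and $|x^j|\ge0.78$ throughout. Then $f(x)\ge0.78^2>1/2$. ■

## 3. Implementation and final remarks

The following remarks complement Table 1 and delimit what has been proved.

**REMARK 11** *The starting point in Theorem 7 is arbitrary and may be a local minimizer. A very loose $\varphi_0$ costs only its logarithm, and the choice of $\tau_0$ requires $\Delta/L$ only to within a range of ratio $n^3$. The updates use none of $L$, $\mu$, $f^*$ or the basis in which $f$ is banded.*

**REMARK 12** *With $\rho=0$ the algorithm only compares function values with each other and with $\varphi_0$. Its iterates do not change if a strictly increasing function is applied to both $f$ and $\varphi_0$. The bound $\|x_k-x^*\|^2\le(4\Delta/\mu)e^{-ck/n}$, which follows from Theorem 7 and **A2**, therefore carries over to all these objectives.*

**REMARK 13** *Up to a small error, each cycle returns a point whose law is at most four times the uniform law on the current sublevel set. In this sense the rule of [8] implements pure adaptive search [19] in polynomial time on the functions of Theorem 7.*

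**REMARK 14** *The exponent $A_0$ and the threshold $n_0$ given by the proofs are large, and $\gamma$ is small. The results separate two orders of complexity and do not recommend a practical value of $q$. Theorem 10 is proved for $m=\lfloor n^{1/8}\rfloor$ and isotropic Gaussian trials. It does not cover monotone methods that adapt their directions or refuse points that pass the test.*
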